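# Worst-Case Analysis of On-Line Learning in Soft Committee Machines: The Memory Needed to Match Batch Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient descent learns a fixed regular teacher on-line with the same asymptotic generalization error as batch learning. We determine how much memory an on-line rule needs in order to match batch learning for all teachers at once. The teacher is a soft committee machine with a fixed number $K\ge3$ of error-function units, bounded weights, $N$ Gaussian inputs and Gaussian output noise. We take $N$ large and $n\ge N^{K(K+1)}$ examples, and ignore powers of $\log n$. The worst-case error of batch learning is then of order $N/n$. For the best rule that stores $O(N)$ numbers it is of order $N^{k-1}/n$, where $k$ is the largest odd integer not exceeding $K$. A memory of order $N^K$ is necessary and sufficient to recover the batch rate. Our algorithm also learns tanh networks of any fixed size and depth, with bounded weights and the same inputs and noise, in polynomial time and with worst-case error $N^{O(1)}/n$.

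## I. INTRODUCTION

An on-line algorithm uses each training example once and then discards it, so everything it has learned must fit into a limited memory. Amari showed that for a regular, realizable problem this need cost nothing asymptotically, since natural gradient descent (NGD) attains the Cramér–Rao bound [1]. Rattray and Saad [2] solved the dynamics of NGD for the soft committee machine [3]. For isotropic teachers they found a much shorter symmetric plateau than under gradient descent. They also found an asymptotic error $KN\sigma^2/2n$ at noise variance $\sigma^2$, which is the batch value [4]. This value does not depend on the norm of the teacher vectors, whereas the prefactor for gradient descent diverges as the norm is reduced. These findings suggest that the weights and the Fisher information matrix are all that a learner needs to keep.

Such results fix the teacher before letting $n$ grow. The Fisher matrix is singular when hidden units coincide or cancel, and near these configurations the asymptotic regime may begin very late. Inoue, Park and Okada found that NGD avoids plateaus for correlated teachers in the limit of small learning rates [5], and Watanabe's theory describes batch learning of a fixed singular teacher [6]. Neither says whether an on-line rule can keep pace with batch learning uniformly over teachers.

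Several results in learning theory bear on this question. Hidden units arranged in a regular polygon are hard to detect by correlations [7]. Networks with one hidden layer of $K$ rectified linear units can be learned to error $\epsilon$, without non-degeneracy assumptions, at cost $(N/\epsilon)^{O(K)}$ [8,9]. The algorithm of [10] handles deeper rectified networks at a cost exponential in a power of $1/\epsilon$. For a fixed target, a hidden direction that first appears at Hermite degree $j\ge2$ costs gradient descent about $N^{j-1}$ examples [11,12], and directions can be collected one after another [13]. Lower bounds on the product of sample size and memory are known for tensor principal component analysis and related problems [14–17], the closest being those of Dudeja and Hsu [14].

Here we find the worst-case learning curve of the committee machine at both ends of the memory scale, for fixed $K\ge3$, bounded weights, and Gaussian inputs and noise. The results hold for large $N$ and $n\ge N^{K(K+1)}$, up to powers of $\log n$. Every rule with the memory of NGD loses a factor $N^{k-2}$ against batch learning, where $k$ is the largest odd integer not exceeding $K$, and we give a polynomial-time rule that loses no more. The loss disappears only at memory $N^K$, so storing a full Fisher matrix does not remove it. Locating this threshold takes a new lower-bound argument, because the product bound is exhausted at a smaller memory. Finally, we extend the algorithm to tanh networks of any fixed size and depth. All proofs are given in the appendices.

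## II. NATURAL GRADIENT DESCENT AND OTHER ON-LINE RULES

Examples are independent pairs $(\xi,\zeta)$ with

$$\xi\sim\mathcal N(0,I_N),\qquad \zeta=\phi_B(\xi)+\sigma\rho,\qquad \phi_B(\xi)=\sum_{i=1}^K g(B_i\cdot\xi). \tag{1}$$

Here $g(x)=\mathrm{erf}(x/\sqrt2)$, $\sigma>0$, and $\rho$ is an independent standard Gaussian variable. The only restriction on the teacher is $|B_i|^2\le T$. We write $\|\cdot\|$ for the Gaussian $L^2$ norm of a function and for the Frobenius norm of a tensor or matrix. An estimate $\hat\phi$ has generalization error $\epsilon_g=\frac12\|\hat\phi-\phi_B\|^2$.

An *on-line rule with $S$ bits of memory* keeps a state in $\{0,1\}^S$. The new state is any measurable function of the old state, the current example, its index and an independent random seed. After $n$ examples the rule outputs any function $\hat\phi$ determined by the state and the seed. It may know $N,K,T,\sigma$ and $n$, and its computation is unrestricted. Batch learning is the case $S=\infty$. The worst-case learning curve is

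$$R(n,S)=\inf_{\text{rules}}\ \sup_B\ \mathbb E\,\epsilon_g . \tag{2}$$

NGD updates the student weights $J$ by the log-likelihood gradient multiplied by $G(J)^{-1}$, where $G$ is the Fisher matrix. With $O(\log n)$ bits per number it has $S=O(N\log n)$, whatever schedule, damping, momentum or averaging is used. Versions that store a running estimate of $G^{-1}$ [18] have $S=O(N^2\log n)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K,T,\sigma$ and the architecture. Their values may change between lines, and $N$ is assumed to exceed a constant of the same kind.

## III. HERMITE FRAMEWORK

Let $h=\phi_B-\phi_J$ be the difference between teacher and student, and expand it in Hermite tensors:

$$h=\sum_m\frac{\langle A_m,\mathrm{He}_m(\xi)\rangle}{\sqrt{m!}},\qquad \|h\|^2=\sum_m\|A_m\|^2,\qquad \|\nabla h\|^2=\sum_m m\|A_m\|^2. \tag{3}$$

The symmetric tensors $A_m$ are supported on a subspace $W$ of dimension at most $2K$.

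Let $V$ be a subspace containing the student vectors, representing the directions found so far. Let $\mathbb E_V$ denote conditional expectation given the projection of $\xi$ on $V$. We write $A_{m,j,0}$ for the restriction of $A_m$ with $j$ arguments in $V^\perp$ and the rest in $V$. We write $A_{m,j,1}$ for its trace over two of the arguments in $V^\perp$. A triple $(m,j,l)$ with $l\in\{0,1\}$ and $2l<j\le m$ is called a *type*, and its *cost* is $l+\max(j-2l-1,1)$.

We say that a family of networks *has exponent $\kappa$* if there is a finite list of types, each of cost at most $\kappa$, such that

$$\|\nabla h\|\le C\|h\|, \tag{4}$$

$$\|h-\mathbb E_Vh\|\le \tfrac1{40}\|h\|+C\max_{\text{list}}\|A_{m,j,l}\| \tag{5}$$

for all $N$, all pairs $B,J$ and all such $V$. Both inequalities are homogeneous in $h$, so they remain useful however nearly the hidden units cancel.

**Lemma 1.** *The committee machines (1) with $K\ge3$ satisfy (4). They satisfy (5) for the list of types $(m,j,0)$ with $m\le2K$ and $j\le K$. For even $K$, the types $(m,K,0)$ may be replaced by $(m,K,1)$. The family therefore has exponent $k-1$, where $k$ is the largest odd integer not exceeding $K$.*

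Control of high moments by low ones also underlies [9,19]. Lemma 1 identifies the sharp degree in the directions that are still unknown.

**Proposition 2.** *Suppose that the family (1), or a family of Section V, has exponent $\kappa$. For every $n\ge3$ there is a rule with $CN\log n$ bits of memory, running in time polynomial in $n$ and $N$, which outputs a network of the family with*

$$\sup_B\mathbb E\,\epsilon_g\le C N^\kappa(\log n)^C/n .$$

The rule works in stages. It searches the residual for missing directions, fits a student in the resulting subspace of bounded dimension, and repeats with the error halved.

## IV. RESULTS FOR THE SOFT COMMITTEE MACHINE

**Theorem 3.** *Fix $K\ge3$, $T>0$ and $\sigma>0$ in the model (1), and let $k$ be the largest odd integer not exceeding $K$. For all sufficiently large $N$ and all $n\ge N^{K(K+1)}$ the following hold.*

*(a) For $N\le S\le\infty$,*

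$$R(n,S)\ \ge\ \frac cn\max\left\{N,\ \ \frac{N^k}{S},\ \ N\left(\frac{N^K}{S}\right)^{\frac12-\frac1K}\right\}. \tag{6}$$

*(b) If $S\ge CN\log n$, then $R(n,S)\le CN^{k-1}(\log n)^C/n$. A polynomial-time rule attains this bound.*

*(c) If $S\ge CN^K\log n$, then $R(n,S)\le C(N+\log n)/n$.*

Up to powers of $\log n$, the theorem gives the following picture.

| Numbers stored | Best worst-case error |
|---|---|
| order $N$, as in NGD | $N^{k-1}/n$ |
| order $N^2$, as with a stored Fisher matrix | at least $\max\{N^{k-2},\,N^{1+(K-2)^2/2K}\}/n$ |
| order $N^K$, or unlimited | $N/n$ |

### A. Plateaus at small memory

The second term in (6) comes from $k$ short teacher vectors forming a regular polygon in a random plane, a configuration taken from [7]. All Taylor terms of degree below $k$ cancel, leaving a harmonic polynomial of small amplitude $a$. Batch learning resolves this teacher after about $N\sigma^2/a^2$ examples. In the range covered by the theorem, a rule with the memory of NGD cannot distinguish it from the zero teacher before about $N^{k-1}\sigma^2/a^2$ examples.

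No choice of metric can remove this plateau. Part (b) shows that no other teacher is harder, up to logarithms.

### B. The memory threshold

The product bound $N^k/S$ falls to the batch value at $S=N^{k-1}$, but the third term in (6) remains effective beyond this point. It shows that, for $S\ge N$, an error of at most $MN/n$ requires

$$S\ge c\,M^{-2K/(K-2)}N^K .$$

Together with part (c), this places the threshold at $N^K$.

To prove the third term we follow the likelihood ratio of the memory state and cap it at a fixed level. We measure its second moment with a kernel that is both pointwise positive and positive semidefinite. Capping cannot increase this moment, by the first property, and forgetting cannot increase it, by the second. An entropy estimate then shows that a small memory loses little probability to the cap. Stopping rules in memory lower bounds [20] and truncated second moments for spiked tensors [21] are precedents for the truncation.

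## V. GENERIC RESULTS FOR DEEP NETWORKS

Consider fully connected networks of fixed depth and fixed hidden widths, with tanh hidden units and a linear output. Let $K$ be the width of the first hidden layer. Its weight vectors satisfy $|B_i|^2\le T$, and all other weights and biases lie in $[-\sqrt T,\sqrt T]$. Inputs and noise are as in (1).

**Theorem 4.** *Every such family has a finite exponent $\kappa$, independent of $N$. Hence a polynomial-time rule with $CN\log n$ bits of memory outputs a network of the same architecture with worst-case expected error at most $CN^\kappa(\log n)^C/n$. If $K\ge3$, then also $R(n,S)\ge cN^k/(Sn)$ for the values of $k,N,n,S$ in Theorem 3.*

No assumption is made on the conditioning or identifiability of the teacher. We know of no earlier bound for these networks under Gaussian inputs that is polynomial in both $N$ and $1/\epsilon$. The proof uses resolution of singularities and does not give the value of $\kappa$. The degree of the polynomial running time also depends on the architecture.

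## VI. CONCLUSION

The asymptotic agreement between NGD and batch learning holds one teacher at a time. For a committee of $K\ge3$ units, agreement for all bounded teachers at large $n$ requires a memory of order $N^K$, and this is enough up to logarithms. With a memory comparable to the number of weights, the error still decays as $1/n$, but the best prefactor is of order $N^{k-1}$ instead of $N$.

Three questions remain open. We have not found the exact learning curve for memories between $N$ and $N^K$. The rule of Theorem 3(c) uses exhaustive search, and we do not determine what polynomial-time rules can achieve with a large memory. Finally, the lower bounds need $n\ge N^{K(K+1)}$ and use teachers whose weights shrink as $n$ grows. They do not address the limit of fixed $n/N$ studied in [2].

## APPENDIX A: DIFFERENCES OF NETWORKS

### 1. The committee machine

Put $b_i=B_i/\sqrt{1+|B_i|^2}$. The unit $g(B_i\cdot\xi)$ is the average of $\mathrm{sign}(b_i\cdot\xi+\sqrt{1-|b_i|^2}\,z)$ over a standard Gaussian $z$. The $m$th Hermite tensor of $\phi_B$ is therefore $\gamma_m\sum_ib_i^{\otimes m}$, where the $\gamma_m$ are the normalized Hermite coefficients of the sign function. They satisfy $|\gamma_m|\le1$ and are nonzero exactly for odd $m$.

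Identify a symmetric tensor $X_m$ with the polynomial $\langle X_m,w^{\otimes m}\rangle$. Choose $\omega>1$ with $\omega\sqrt{T/(1+T)}<1$. Power series with the norm $\|X\|_*=\sum_m\omega^m\|X_m\|$ form a commutative Banach algebra, since symmetrization does not increase the Frobenius norm. Define $E_B^\pm=\prod_i(1\pm b_i\cdot w)$, define $E_J^\pm$ likewise, and put

$$X=\log\frac{E_B^+}{E_B^-}-\log\frac{E_J^+}{E_J^-},\qquad Y=E_B^+E_J^--E_B^-E_J^+=E_B^-E_J^+(e^X-1).$$

The series $X$, the products $E^\pm$ and their inverses all have norm at most $C$. Only odd degrees occur in $X$, and $A_m=m\gamma_mX_m/2$. Hence $\|h\|+\|\nabla h\|\le C\|X\|_*$.

We have $\|e^X-1\|_*\le C\|Y\|_*$. If the left side is at most $1/2$, the logarithmic series gives $\|X\|_*\le2\|e^X-1\|_*$. Otherwise we use $\|X\|_*\le C$. In either case

$$\|X\|_*\le C\|Y\|_*. \tag{A1}$$

Split $w=w_\parallel+w_\perp$ along $V$ and $V^\perp$. Let $\Pi$ delete all terms of total degree above $2K$, and all terms of degree above $K$ in $w_\perp$. It is a contraction, and its kernel is an ideal. Since $E_J^\pm$ do not involve $w_\perp$, we have $\Pi Y=Y$. Thus

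$$Y=\Pi\big[E_B^-E_J^+(e^{\Pi X}-1)\big], \tag{A2}$$

and (A1) gives $\|X\|_*\le C\|\Pi X\|_*$. Because $\|\Pi X\|_*\le C\|h\|$, this proves (4).

For (5), note that $h-\mathbb E_Vh=\phi_B-\mathbb E_V\phi_B$. Moreover, $\mathbb E_V\phi_B$ is the committee machine obtained by projecting each $b_i$ on $V$. Apply the preceding bounds with this machine as $J$. Then $X$ has no terms of degree zero in $w_\perp$. The norms of the remaining terms of $\Pi X$ are fixed multiples of $\|A_{m,j,0}\|$, with $m\le 2K$ and $1\le j\le K$. This proves (5) for the first list.

### 2. Even numbers of units

Keep the last choice of $J$. Let $X^{(j)}$ and $Y^{(j)}$ be the parts of $\Pi X$ and $Y$ of degree $j$ in $w_\perp$, and put $M=\max_{j<K}\|X^{(j)}\|_*$. We regard these as polynomials on the span of the parallel and perpendicular parts of the $b_i$. They have bounded degree and at most $2K$ variables, so all norms on them are equivalent. By (A2),

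$$\|Y^{(j)}\|_*\le CM\quad(j<K),\qquad \|Y^{(K)}-\Pi(E_J^-E_J^+X^{(K)})\|_*\le CM. \tag{A3}$$

Take real $w$ with $|w_\parallel|,|w_\perp|\le1/3$. Put $\alpha_i=b_i\cdot w_\parallel$ and $\beta_i=b_i\cdot w_\perp$. For even $K$ we have $Y^{(K)}=(E_J^--E_J^+)\prod_i\beta_i$. We claim that

$$(-1)^{K/2}\prod_i\beta_i<0\quad\Longrightarrow\quad|Y^{(K)}(w)|\le CM. \tag{A4}$$

To see this, let $P^\pm(y)=\prod_i\big(y\pm\beta_i/(1\pm\alpha_i)\big)$. All their roots lie in $[-\frac12,\frac12]$, and

$$P^+-P^-=\sum_{j=1}^Kd_jy^{K-j},\qquad d_j=\frac{Y^{(j)}(w)}{\prod_i(1-\alpha_i^2)} .$$

Suppose that $|d_j|<\eta|d_K|$ for all $j<K$, where $\eta$ is a small constant. On $[-1,1]$, the function $F=d_KP^+/(P^+-P^-)$ then has $K$th derivative $K!+O(\eta)>0$. Hence $F'$ has at most $K-1$ zeros there, counted with multiplicity.

Now $F$ vanishes at the $K$ roots of $P^+$, and $F-d_K$ vanishes at the $K$ roots of $P^-$. By Rolle's theorem, the same $K-1$ zeros of $F'$ interlace both sets. The numbers of positive roots of $P^+$ and $P^-$ therefore differ by at most one. These numbers count the negative and the positive $\beta_i$, and their sum $K$ is even, so both equal $K/2$. This contradicts the premise of (A4). Thus $|d_K|\le\eta^{-1}\max_{j<K}|d_j|$, and (A3) gives the claim.

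Fix $w_\parallel$ and average over the sphere $|w_\perp|=1/3$ in the relevant span. By (A4), $Y^{(K)}$ has a single sign except at points where its modulus is at most $CM$. The mean of its modulus is therefore at most the modulus of its mean plus $CM$. The spherical mean of a homogeneous polynomial of degree $K$ is a fixed multiple of the $(K/2)$th power of the Laplacian applied to it. Equivalence of norms and (A3) now give

$$\|Y\|_*\le C\big(M+\|\nabla_\perp^2Y^{(K)}\|_*\big)\le C\big(M+\|\nabla_\perp^2X^{(K)}\|_*\big).$$

The last norm is at most $C\max_{m\le2K}\|A_{m,K,1}\|$. With (A1), this completes the proof of Lemma 1. ∎

### 3. Deep networks

We prove (4) for the networks of Section V. Then (3) shows that the Hermite tail of $h$ beyond some fixed degree $d$ has norm at most $\|h\|/40$. Hence (5) holds with all types $(m,j,0)$, $m\le d$, and the family has a finite exponent.

By rotation invariance we may take $\xi\in\mathbb R^{2K}$. The addition formula gives

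$$\tanh(B_i\cdot x+\vartheta)=\frac{\tanh(B_i\cdot x)+\tau_i}{1+\tau_i\tanh(B_i\cdot x)},\qquad \tau_i=\tanh\vartheta\in[-1,1].$$

Consequently every translate $x\mapsto h(x_0+x)$ belongs to one family $H(\theta,x)$. Here $\theta$ ranges over a compact set $\Theta$, and $H$ is real analytic near $\Theta\times\{|x|\le2\}$. We claim that

$$\|H(\theta,\cdot)\|_{C^1(|x|\le2)}\le C\,\|H(\theta,\cdot)\|_{L^2(|x|\le1)}\qquad(\theta\in\Theta). \tag{A5}$$

This is an inequality of Bernstein type [22], and we prove it by Watanabe's division argument [6].

The map $\theta\mapsto H(\theta,\cdot)$ is analytic with values in the Banach space $\mathcal B$ of bounded holomorphic functions on a connected complex neighbourhood of $\{|x|\le2\}$. The function $f(\theta)=\int_{|x|\le1}H^2dx$ is analytic and nonnegative. Where it vanishes identically, (A5) follows from the identity theorem.

Near any other point, Hironaka's theorem [23] provides a proper surjective analytic map $\pi$ from a manifold such that, in local coordinates, $f\circ\pi=y^{2\mathbf k}u(y)$ with $u>0$. The Taylor coefficients of $H\circ\pi$ at monomials not divisible by $y^{\mathbf k}$ then vanish in $L^2(|x|\le1)$. By the identity theorem they also vanish in $\mathcal B$. Thus $H\circ\pi=y^{\mathbf k}G(y)$ with $G$ analytic in $\mathcal B$, and locally $\|H\circ\pi\|_{\mathcal B}\le C\sqrt{f\circ\pi}$. Compactness and Cauchy's estimate give (A5).

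Applying (A5) along a chain of unit balls from $0$ to $x$ gives $|\nabla h(x)|\le C^{1+|x|}\|h\|$. Integration against the Gaussian measure proves (4). ∎

## APPENDIX B: UPPER BOUNDS

We may assume $n\ge N$, since otherwise Proposition 2 follows from boundedness of the networks.

### 1. Estimating Hermite coefficients

For a tensor $D$ of order $m$, put $\psi_D=\langle D,\mathrm{He}_m\rangle/\sqrt{m!}$. Then $\|\psi_D\|\le\|D\|$ and $\langle A_m,D\rangle=\mathbb E[(\zeta-\phi_J)\psi_D]$. Gaussian hypercontractivity bounds the $L^p$ norm of a degree-$m$ polynomial by $(p-1)^{m/2}$ times its $L^2$ norm, for $p\ge2$. Hence $(\zeta-\phi_J)\psi_D$ has $L^p$ norm at most $Cp^{(m+1)/2}\|D\|$.

For independent centred variables, the Rosenthal–Pinelis inequality [24] states that

$$\Big\|\sum_iZ_i\Big\|_{L^p}\le C\Big[\Big(p\sum_i\mathbb EZ_i^2\Big)^{1/2}+p\,\big\|\max_i|Z_i|\big\|_{L^p}\Big].$$

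Let $p\ge\log n$. With probability at least $1-e^{-p}$, an average over $b\le n$ fresh examples therefore estimates $\langle A_m,D\rangle$ with error at most

$$C\|D\|\big(\sqrt{p/b}+p^{(m+3)/2}/b\big). \tag{B1}$$

With $p=5\log n$, all estimates in the next two subsections are simultaneously accurate, except with probability $O(n^{-2})$. We argue on that event.

Stored vectors and running sums are rounded to multiples of $n^{-C}$ and clipped at $n^C$. Projections and normalizations are recomputed from the stored vectors. For large $C$, clipping has probability $O(n^{-2})$, and rounding is negligible against every tolerance below.

### 2. One stage

Suppose that $\|h\|\le\delta$. We construct a student with error norm at most $\delta/2$. Choose $c_0$ so that $Cc_0\le1/40$ in (5). Let $d$ be the largest order in the list, and set $c_1=c_0(2K)^{-d}/16$.

Start with $V$ equal to the span of the student's first-layer vectors. A *trial* for a type $(m,j,l)$ produces unit vectors $v_1,\dots,v_{m-j}\in V$ and $x_1,\dots,x_i\in V^\perp$, where $i=j-2l$. It then estimates

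$$A_{m,j,l}[v_1,\dots,v_{m-j},x_1,\dots,x_i] \tag{B2}$$

to within $c_1\delta$. The trial is accepted if the estimate has modulus at least $2c_1\delta$. Types with $j<m$ are skipped when $V=\{0\}$.

If a trial is accepted, we add $x_1$ to $V$. In that case (B2) has modulus at least $c_1\delta$. A trace involves at most $2K$ relevant coordinates, so $\|\partial_{x_1}h\|\ge c_1\delta/\sqrt{2K}$. The added vectors are orthonormal, and (4) bounds their number by a constant. We impose this bound in the algorithm, so that $\dim V\le C$ always.

The next subsection constructs a trial that is accepted with probability at least $c$ whenever $\|A_{m,j,l}\|\ge c_0\delta$. We stop enlarging $V$ after $C\log n$ consecutive rejections of every type. Except with probability $O(n^{-3})$, all the listed tensors then have norm below $c_0\delta$. By (5), $\|h-\mathbb E_Vh\|\le\delta/20$.

By (4), the Hermite tail of $\mathbb E_Vh$ beyond a fixed degree has norm at most $\delta/40$. We estimate its boundedly many remaining coefficients with total error at most $\delta/40$. This gives a polynomial $\hat h$ on $V$ with $\|h-\hat h\|\le\delta/10$.

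Take any $K$-dimensional subspace $V_0\subset V^\perp$. An orthogonal map fixing $V$ moves the teacher's first-layer vectors into $V\oplus V_0$. It leaves the distance from the teacher to $\phi_J+\hat h$ unchanged. The networks are Lipschitz in their parameters in the norm $\|\cdot\|$. A grid search of mesh $c\delta$ over networks on $V\oplus V_0$ therefore finds $J'$ with

$$\|\phi_{J'}-\phi_J-\hat h\|\le\delta/5 .$$

It follows that $\|\phi_{J'}-\phi_B\|\le3\delta/10<\delta/2$. We round $J'$ towards zero to preserve the weight bounds. The search and its Gaussian integrals have bounded dimension, so they take time polynomial in $n$.

### 3. One trial

Draw the $v$'s and $x$'s independently and uniformly from the unit spheres of $V$ and $V^\perp$. Let $A=A_{m,j,l}[v_1,\dots,v_{m-j},\cdot]$, a tensor of order $i$. Sweep through its slots $\lceil\log_2N\rceil+2$ times. At slot $s$, estimate the vector

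$$z=A[x_1,\dots,x_{s-1},\,\cdot\,,x_{s+1},\dots,x_i]\in V^\perp$$

and replace $x_s$ by the normalized estimate. Reject the trial if an estimate is zero.

Let $W_\perp$ be the projection of $W$ on $V^\perp$. For the analysis, fix an orthonormal basis of $V^\perp$ extending one of $W_\perp$. We use enough examples that each coordinate of the error is at most

$$\nu=c_1\delta\,N^{-\max(i-1,1)/2}/L,\qquad L=(\log n)^2 .$$

The test tensors have norm at most $N^{l/2}$. By (B1), a trial uses at most $CN^\kappa(\log n)^C/\delta^2$ examples. It stores $O(N)$ numbers, and Wick's formula evaluates its test functions in polynomial time.

Suppose that $\|A_{m,j,l}\|\ge c_0\delta$. Some choice of the $v$'s from an orthonormal basis of the projection of $W$ on $V$ gives $\|A\|\ge(2K)^{-(m-j)/2}\|A_{m,j,l}\|$. Since $\dim V\le C$, random $v$'s achieve half of this with probability at least $c$.

Write the projection of $x_s$ on $W_\perp$ as $a_s\hat x_s$ with $a_s\ge0$ and $|\hat x_s|=1$, and let $\Gamma=|A[\hat x_1,\dots,\hat x_i]|$. Initially the $\hat x_s$ are independent and uniform, and they are independent of the $a_s$. We have $\mathbb E\Gamma^2\ge(2K)^{-i}\|A\|^2$ and $\Gamma\le\|A\|$. Hence, with probability at least $c$, the trial starts with $\Gamma\ge4c_1\delta$ and all $a_s\ge N^{-1/2}$.

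Whenever $\Gamma\ge2c_1\delta$ and all $a_s\ge a\ge N^{-1/2}$, we have

$$|z|\ge\Gamma a^{i-1}\ge2La\sqrt N\,\nu .$$

The estimation error has norm at most $\sqrt N\nu$, and its part in $W_\perp$ has norm at most $\sqrt{2K}\nu$. An update therefore gives

$$\Gamma'\ge(1-C/L)\,\Gamma,\qquad a_s'\ge(1-C/L)\frac{2La}{2La+1}.$$

Each sweep doubles the lower bound $a$ until it reaches $1/4$, and one further sweep raises it to $1-C/L$. Over all sweeps, $\Gamma$ decreases by a factor no smaller than $1-C\log N/L$. At the end, (B2) has modulus at least $3c_1\delta$, and the trial is accepted.

We begin with any student and a constant $\delta$, and run stages until the examples are exhausted. Their costs form a geometric series, so the final $\delta^2$ is at most $CN^\kappa(\log n)^C/n$. On failure the rule still outputs a network of the family, whose error is bounded. This proves Proposition 2. With Appendix A it also proves Theorem 3(b) and the upper bound of Theorem 4. ∎

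### 4. Large memory

Use the first list in Lemma 1. In place of trials, accumulate an estimate of each entire tensor $A_{m,j,0}$, which has at most $CN^K$ entries.

Apply (B1) with $p=C(N+\log n)$ on a product of $1/(4m)$-nets of the unit spheres. With $C(p/\delta^2+p^{K+3/2}/\delta)$ examples, (B2) is then estimated to within $c_1\delta$ for all unit vectors simultaneously. A tensor of norm at least $c_0\delta$ has a value (B2) of modulus at least $(2K)^{-m/2}c_0\delta\ge16c_1\delta$. Exhaustive search of the nets therefore finds an acceptable tuple.

The rest of the stage is unchanged. Summing over stages gives

$$\delta^2\le C\Big(\frac pn+\frac{p^{2K+3}+(\log n)^C}{n^2}\Big)\le\frac{C(N+\log n)}n$$

for $n\ge N^{2K+2}$. This proves Theorem 3(c). ∎

## APPENDIX C: LOWER BOUNDS

We average over random teachers, so we may fix the seed and treat the rule as deterministic.

### 1. Two families of teachers

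Let $t>0$ be small.

*Polygons, of order $r=k$.* Let $U=(u_1,u_2)$ be a uniformly random orthonormal pair, and put $x=U^{\rm T}\xi$. Set

$$B_j=t\big(u_1\cos(2\pi j/k)+u_2\sin(2\pi j/k)\big),\qquad j\le k,$$

and set any remaining unit to zero. Summation over $j$ removes all angular frequencies that are not multiples of $k$. Since $g$ is odd and $g^{(k)}(0)\ne0$, the teacher is a nonzero multiple of $t^k\,\mathrm{Re}(x_1+\mathrm ix_2)^k$, plus $O(t^{k+2}|x|^{k+2})$.

*Pairs, of order $r=K$, for even $K$.* Let $U$ be a uniformly random unit vector orthogonal to $e_N$. Put $x=U\cdot\xi$, $y=\xi_N$ and $s=t^{K/2+1}$. Take the $K$ vectors $\pm tjU+s\alpha_je_N$, with $1\le j\le K/2$. The teacher is

$$2sy\sum_j\alpha_j\,g'(tjx)+O(s^3|y|^3).$$

All even Taylor coefficients of $g'$ are nonzero, and the matrix $(j^{2i})_{1\le i,j\le K/2}$ is invertible. We can therefore choose bounded $\alpha_j(t)$ so that the sum equals a constant plus $t^K\mathrm{He}_K(x)+O(t^{K+2}|x|^{K+2})$.

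In both cases the teacher has the form

$$\phi_U=\phi_0+a(H_U+t^2R_U),\qquad \|H_U\|=1,\qquad \mathbb ER_U^8\le C. \tag{C1}$$

Here $\phi_0$ does not depend on $U$, and $a=ct^\gamma$ with $3\le\gamma\le2K$. Also, $|\phi_U-\phi_0|$ is at most $Ct$ times the length of a standard Gaussian vector in $\mathbb R^2$.

The functions $H_U$ lie in a space $\mathcal H$ of polynomials of degree at most $K+1$, whose dimension is at most $N^K$. For polygons, $\phi_0=0$, and we take $\mathcal H$ to be the homogeneous harmonic polynomials of degree $k$.

For two independent teachers put $q=\|U^{\rm T}U'\|^2$, and let $\lambda=1/128$. Then

$$|\langle H_U,H_{U'}\rangle|\le\min(1,q^{r/2}),\qquad \mathbb E\,e^{4\lambda Nq}\le2. \tag{C2}$$

The first bound holds because $H_U$ has pure Hermite degree $r$ in $U^{\rm T}\xi$. For the second, $q$ is a sum of at most four terms, each with moments bounded by those of $2z^2/N$ for a standard Gaussian $z$. Convexity gives $\mathbb Ee^{Nq/32}\le\mathbb Ee^{z^2/4}=\sqrt2$.

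Divide the examples into $I=\lceil n/b\rceil$ blocks of length $b=N^{2K}$, padding the last block with examples that the rule ignores. Given $0<\tau\le N^K$, choose $t$ so that

$$\beta:=ba^2/\sigma^2=\tau/I .$$

Since $n\ge N^{K(K+1)}$, we have $a^2/\sigma^2\le N^{-K^2}$. Hence

$$a^2\ge\sigma^2\tau/2n,\qquad \beta\le N^{-K},\qquad t^4\le CN^{-K}. \tag{C3}$$

In particular, the teachers obey the weight bound for large $N$. For each choice of $\tau$ below, it suffices to prove $R(n,S)\ge ca^2$.

### 2. One block

Let $\mathbb P_0$ and $\mathbb E_0$ refer to labels generated by $\phi_0$. Put $F_U=(\phi_U-\phi_0)/\sigma$ and $\rho=(\zeta-\phi_0)/\sigma$. The likelihood ratio of a block is

$$\ell_U=\prod_{\mu=1}^b\exp\big(\rho^\mu F_U(\xi^\mu)-\tfrac12F_U(\xi^\mu)^2\big).$$

By (C1), the bound on $|\phi_U-\phi_0|$ and Hölder's inequality, $\mathbb Ee^{F_UF_{U'}}=1+\mathbb EF_UF_{U'}+O(a^4)$. Thus

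$$\mathbb E_0\,\ell_U\ell_{U'}=\big(\mathbb Ee^{F_UF_{U'}}\big)^b\le\exp\big(\beta\langle H_U,H_{U'}\rangle+C\beta t^2\big). \tag{C4}$$

Let $\Phi(\xi)$ list an orthonormal basis of $\mathcal H$, and identify $H_U$ with its coefficient vector. Put $Z=b^{-1/2}\sum_\mu\rho^\mu\Phi(\xi^\mu)$. Expanding the square gives

$$\mathbb E_0\Big(\ell_U-1-\sum_\mu\rho^\mu F_U(\xi^\mu)\Big)^2=\mathbb E_0\ell_U^2-1-b\|F_U\|^2\le C\beta^2 .$$

By (C1) and (C3), it follows that

$$\mathbb E_0\big(\ell_U-1-\sqrt\beta\,\langle H_U,Z\rangle\big)^2\le C\beta N^{-K}. \tag{C5}$$

Fix the state $s$ at the start of a block, and let $s'$ be the state at its end. Let $M_s$ be the second-moment matrix of $\mathbb E_0[Z\mid s']$. Since $Z$ has identity covariance, the eigenvalues of $M_s$ lie in $[0,1]$. We also have

$$\|M_s\|^2\le\mathrm{tr}\,M_s\le C\min(S,N^K). \tag{C6}$$

This is an estimate of the type proved in [25]. The bound $N^K$ is the dimension bound. For the other, condition on the inputs. Then $Z$ is Gaussian with covariance $\Sigma=b^{-1}\sum_\mu\Phi(\xi^\mu)\Phi(\xi^\mu)^{\rm T}$. By Jensen's inequality for its exponential moments, its mean on an event of probability $p$ has squared length at most $2\|\Sigma\|_{\rm op}\log(1/p)$. Summing over the at most $2^S$ states and averaging over the inputs gives $\mathrm{tr}\,M_s\le2S\,\mathbb E\|\Sigma\|_{\rm op}$. Finally, hypercontractivity gives

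$$\mathbb E\|\Sigma\|_{\rm op}\le1+(\mathbb E|\Phi|^4/b)^{1/2}\le C .$$

The likelihood ratio of the transition from $s$ to $s'$ is $\varrho_U=\mathbb E_0[\ell_U\mid s,s']$. It has conditional mean one, and (C5) gives

$$\chi_U(s):=\mathbb E_0[(\varrho_U-1)^2\mid s]\le2\beta\,H_U^{\rm T}M_sH_U+C\beta N^{-K}. \tag{C7}$$

These quantities may depend on the block. We write $s_i$ for the state after block $i$.

### 3. The product bound

Use the polygons. The space $\mathcal H$ is irreducible under the orthogonal group, so $\mathbb E_UH_UH_U^{\rm T}$ is the identity divided by $\dim\mathcal H\ge cN^k$. By (C6) and (C7),

$$\mathbb E_U\mathbb E_0\sum_{i<I}\chi_U(s_i)\le C\tau S/N^k .$$

Take $\tau=cN^k/S$, with $c$ small enough that the right side is at most $1/18$.

The products of the transition ratios form a $\mathbb P_0$-martingale. Its final value $\mathcal L_U$ is the likelihood ratio of the whole sequence of states. Stop it when it first leaves $[\frac12,\frac32]$. The stopped variance is at most $\frac94\mathbb E_0\sum_i\chi_U(s_i)$. Chebyshev's inequality then gives $\mathbb E_U\mathbb P_0(\mathcal L_U<\frac12)\le\frac12$.

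Adding the risks at the zero teacher and at $\phi_U$, we obtain

$$2R(n,S)\ge\tfrac12\,\mathbb E_U\mathbb E_0\big[\min(1,\mathcal L_U)\big(\|\hat\phi\|^2+\|\hat\phi-\phi_U\|^2\big)\big]\ge ca^2 ,$$

where the middle expression is understood as its infimum over rules. This proves the second term of (6).

For the tanh networks, feed the $k$ polygon units, with equal fixed weights, into a chain containing one active unit per layer. Set all other parameters to zero. The $k$th Taylor coefficient of tanh is nonzero and $|\tanh z-z|\le|z|^3$, so (C1) still holds. The same argument completes the proof of Theorem 4.

### 4. The threshold bound

Use the family of order $r=K$, namely polygons for odd $K$ and pairs for even $K$. Let $\bar S=\min(S,N^K)$ and set

$$q_0=\frac{\bar S^{1/K}}{2N},\qquad \Lambda=e^{\lambda Nq_0},\qquad \tau=c_2N\Big(\frac{N^K}{\bar S}\Big)^{\frac12-\frac1K},$$

where $c_2\le\lambda$ will be chosen small. Then

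$$q_0\le\tfrac12,\qquad \tau q_0^{K/2-1}\le\lambda N,\qquad \tau t^2\le C .$$

Since $\bar S\ge N$, we also have $\tau/\Lambda\le1$ for large $N$.

Define $L_0(U)=1$ and

$$\tilde L_{i+1}(U)=\mathbb E_0[L_i(U)\,\ell_U\mid s_{i+1}],\qquad L_{i+1}=\min(\tilde L_{i+1},\Lambda),$$

where $\ell_U$ refers to block $i+1$. By induction, $L_i(U)$ is at most the likelihood ratio of $s_i$. In particular, $\mathbb E_0L_i(U)\le1$ and $\mathbb E_0L_i(U)L_i(U')\le\Lambda$. From now on, $\mathbb E$ averages over $U$ and $U'$ as well as under $\mathbb P_0$.

*Second moment.* Put $\Psi_i(u)=\mathbb E[L_i(U)L_i(U')e^{uNq}]$ for $u\ge0$. Since $q=\langle UU^{\rm T},U'U'^{\rm T}\rangle$, the kernel $e^{uNq}$ is positive semidefinite. The associated quadratic form is convex, so conditioning on $s_{i+1}$ cannot increase its mean. The kernel is also pointwise positive, so capping at $\Lambda$ cannot increase the form either. The new block is independent of $s_i$ under $\mathbb P_0$, and (C4) yields

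$$\Psi_{i+1}(u)\le e^{C\beta t^2}\,\mathbb E\big[L_i(U)L_i(U')\,e^{uNq}\,e^{\beta\langle H_U,H_{U'}\rangle}\big].$$

By (C2), the last exponential is at most $\exp(\beta q_0^{K/2-1}q)+2\beta\,\mathbf 1_{q>q_0}$. For $u\le2\lambda$, (C2) also gives $\mathbb E[e^{uNq}\mathbf 1_{q>q_0}]\le2\Lambda^{-2}$. Hence

$$\Psi_{i+1}(u)\le e^{C\beta t^2}\Big[\Psi_i\big(u+\beta q_0^{K/2-1}/N\big)+4\beta/\Lambda\Big].$$

Iterate backwards from $u=\lambda$. The argument never exceeds $2\lambda$, and $\Psi_0(2\lambda)\le2$. Therefore

$$\Psi_i(\lambda)\le e^{C\tau t^2}(2+4\tau/\Lambda)\le C\qquad(i\le I). \tag{C8}$$

*Information gained in a block.* Let $D_i=\mathbb E_U[L_i(U)H_UH_U^{\rm T}]$, a matrix depending on $s_i$. By (C2), the inequality $q^K\le CN^{-K}e^{\lambda Nq}$ and (C8),

$$\mathbb E_0\|D_i\|^2\le\mathbb E[L_i(U)L_i(U')q^K]\le CN^{-K}.$$

Combining this with (C6), (C7) and the Cauchy–Schwarz inequality gives

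$$\mathbb E[L_i\,\chi_U(s_i)]\le2\beta\,\mathbb E_0\,\mathrm{tr}(M_{s_i}D_i)+C\beta N^{-K}\le C\beta\sqrt{\bar S/N^K}. \tag{C9}$$

*Probability lost by capping.* We have $\tilde L_{i+1}=\mathbb E_0[L_i\varrho_U\mid s_{i+1}]$. Jensen's inequality and $\varrho\log\varrho\le\varrho(\varrho-1)$ give

$$\mathbb E[\tilde L_{i+1}\log\tilde L_{i+1}]\le\mathbb E[L_i\log L_i]+\mathbb E[L_i\,\chi_U(s_i)] .$$

Capping reduces the left side by at least $\log\Lambda$ times the mass removed, and that mass is $\mathbb EL_i-\mathbb EL_{i+1}$. Sum over the blocks, using $x\log x\ge-1$ and (C9):

$$1-\mathbb EL_I\le\frac{1+C\tau\sqrt{\bar S/N^K}}{\lambda Nq_0}\le CN^{-1/K}+Cc_2 .$$

The constants here do not depend on $c_2$. For small $c_2$ and large $N$, it follows that $\mathbb EL_I\ge3/4$.

*Estimation error.* For a given final state let $\mathcal G=\{U:\|\hat\phi-\phi_U\|\le a/4\}$. By (C1), any two members of $\mathcal G$ have $\langle H_U,H_{U'}\rangle\ge1/2$, and hence $q\ge1/2$. By (C2), the square of the prior probability of $\mathcal G$ is at most $2e^{-2\lambda N}$.

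Under the true joint law of teacher and state, the probability that $U\notin\mathcal G$ is therefore at least

$$\mathbb E[L_I\mathbf 1_{U\notin\mathcal G}]\ge\tfrac34-\sqrt2\,\Lambda e^{-\lambda N}\ge\tfrac12 .$$

Thus $R(n,S)\ge a^2/64\ge c\tau/n$. For $S\le N^K$ this is the third term of (6), which is at least the first. For $S>N^K$, including batch learning, it is the first term. This completes the proof of Theorem 3. ∎
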